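# On Estimating the Bayes Error in Kernel Feature Spaces: A Worst-Case $n\log\log n$ Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel classifier can fail because the labels are noisy or because the sample is too small. We determine how far $n$ examples can tell these causes apart in the worst case. Suppose that the kernel is bounded by one and that the conditional mean of the binary label has norm at most $B$ in its reproducing kernel Hilbert space. If $B^2/n\to\infty$, it can be impossible to learn a classifier which is appreciably better than guessing. We show that, for $B^2\ge n$, the Bayes error can nevertheless be estimated with expected error $O(\min\{1,B/\sqrt{n\log\log n}\})$, for every input distribution and without knowing $B$. We prove a matching lower bound for the Gaussian kernel of any fixed width on the unit sphere of $\mathbb R^p$, $p\ge n^4$. Estimation which is consistent uniformly over all bounded kernels and input distributions is therefore possible exactly if $B^2=o(n\log\log n)$. In particular, the $n\log n$ threshold known for finite alphabets does not extend to feature spaces. The results are asymptotic, and the constants are not practical.

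**Keywords:** kernel methods, Bayes error, noise level, minimax rates, learning curve extrapolation

## 1. Introduction

When a kernel machine has a large test error, one has to decide what to do next. If the problem is complex, more examples will help. If the labels are noisy, they will not. The test error is the same in both situations, so some other statistic is needed.

Braun, Buhmann, and Müller (2008) made this question the main application of their theory of relevant dimensions. They showed that, for a suitable kernel, the conditional mean $g(X)=E(Y|X)$ is essentially contained in the leading kernel PCA components. They proposed to treat the remainder of the labels as noise, and read a small dimension together with a large remainder as evidence for a large Bayes error. They also pointed out that such evidence is not conclusive. We ask when a conclusive answer is possible, by any method.

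An example shows the difficulty. Take $N$ equally likely inputs with orthonormal feature vectors. In one problem, each input has a fixed label, chosen once at random. In another, every label is a new coin flip. The Bayes errors are $0$ and $1/2$, and in both problems $g$ has squared norm at most $N$. If $N\gg n$, every classifier learned from $n$ examples has error close to $1/2$ in both, since most test inputs have not been seen. Yet the problems can be told apart, because some inputs occur twice in the sample. By a refined use of such repetitions, the Bayes error on an alphabet of size $N$ can be estimated exactly when $N=o(n\log n)$ (Valiant and Valiant, 2011; Jiao et al., 2018).

In a general feature space no input need ever be repeated, and all feature vectors may overlap slightly. It is then unclear whether anything can be gained over learning. We show that there is always a gain, and that its worst-case size is $\log\log n$.

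The contributions of this paper are as follows. (1) For every bounded kernel and every input distribution, we estimate the Bayes error consistently when $g$ has squared norm $o(n\log\log n)$. (2) For the Gaussian kernel in high dimension, we show that neither this range nor our rate can be improved. (3) Without any assumption on $g$, we show that the estimate is asymptotically never too small, and we bound its excess in terms of the kernel PCA expansion of $g$.

## 2. Preliminaries

The examples $(X_1,Y_1),\dots,(X_n,Y_n)$ are drawn independently from a distribution $P$ on $\mathcal X\times\{\pm1\}$. The kernel $k$ has a measurable feature map $\Phi$ into a separable Hilbert space $\mathcal F$. We call $k$ *bounded* if $\|\Phi(X)\|\le1$ for all inputs. Following Braun et al. (2008), we call $g(X)=E(Y|X)$ the relevant information. The Bayes error is

$$R^*=\tfrac12\bigl(1-E|g(X)|\bigr).$$

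We write $\|g\|_k\le B$ if $g=\langle\beta,\Phi\rangle$ almost surely for some $\beta$ with $\|\beta\|\le B$. We abbreviate $\int\varphi\,dP$ by $P\varphi$ and $\log n$ by $\ell$. The letters $c,C$ denote positive universal constants which may change from line to line. Throughout, $n$ exceeds a universal constant.

Our estimate rests on a particular way of resampling. For $t>0$, define the random measure

$$P_t=t\sum_{i=1}^{\mathsf N}\mathsf E_i\,\delta_{Z_i},$$

where $\mathsf N$ is Poisson with mean $1/t$, the $Z_i$ are drawn from $P$, the $\mathsf E_i$ are standard exponential, and all are independent. This is a weighted sample of about $1/t$ examples, and its mean is $P$. The exponential weights make it possible to consider complex sample sizes.

**Lemma 1** *For every bounded real function $\varphi$, the map $t\mapsto E\exp(\mathrm i\int\varphi\,dP_t)$ extends to an analytic function on $\operatorname{Re}t>0$ of modulus at most one.*

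**Proof** The compound Poisson formula gives

$$E\exp\Bigl(\mathrm i\int\varphi\,dP_t\Bigr)=\exp\Bigl(P\frac{\mathrm i\varphi}{1-\mathrm it\varphi}\Bigr).$$

Where $\varphi\neq0$, the integrand equals $-1/(t+\mathrm i/\varphi)$. For $\operatorname{Re}t>0$ this is analytic, has modulus at most $1/\operatorname{Re}t$, and has negative real part. ∎

## 3. The Bayes Error and the Relevant Information

### 3.1 The Minimax Rate

The best accuracy which can be guaranteed for a kernel $k$ is

$$\mathcal R_n(k,B)=\inf_{\hat R}\ \sup_{P:\,\|g\|_k\le B}E|\hat R-R^*|,$$

where the infimum ranges over all, possibly randomized, estimates based on $n$ examples.

**Theorem 1** *Let $B^2\ge n$.*

*(a) For every bounded kernel,*

$$\mathcal R_n(k,B)\le C\min\Bigl\{1,\frac{B}{\sqrt{n\log\log n}}\Bigr\}.$$

*(b) For the Gaussian kernel $\exp(-\|X-X'\|^2/2w)$ on the unit sphere of $\mathbb R^p$ with $p\ge n^4$,*

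$$\mathcal R_n(k,B)\ge c_w\min\Bigl\{1,\frac{B}{\sqrt{n\log\log n}}\Bigr\},$$

*where $c_w>0$ depends only on $w$. The same bound, with a universal constant, holds for the linear kernel on this sphere.*

Since $\mathcal R_n$ increases with $B$, its supremum over bounded kernels tends to zero if and only if $B^2=o(n\log\log n)$. In the first problem of the introduction, with $N=\lfloor B^2\rfloor$, every learner has expected error at least $\frac12(1-n/N)$. In the range $n\ll B^2\ll n\log\log n$, one can thus always measure the performance of the optimal classifier, even where no learner does appreciably better than chance.

### 3.2 Kernels Which Do Not Match the Problem

Part (a) follows from a bound which makes no assumption on $g$. Let

$$\mathcal A(\lambda)=\min_\beta\bigl\{P(g-\langle\beta,\Phi\rangle)^2+\lambda\|\beta\|^2\bigr\}=Pg_0^2+\sum_i\frac{\lambda}{\lambda_i+\lambda}\,\zeta_i^2 .$$

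Here $\lambda_i$ are the positive eigenvalues of the integral operator of $k$, $\zeta_i$ are the coefficients of $g$ on its eigenfunctions, and $g_0$ is the part of $g$ in its null space.

**Theorem 2** *The estimate $\hat R$ of Section 4 uses only the kernel matrix, the labels and independent randomness. For every bounded kernel and every $P$,*

$$E(R^*-\hat R)_+\le\frac{C}{\log\log n},\qquad E(\hat R-R^*)_+\le C\sqrt{\mathcal A\Bigl(\frac1{n\log\log n}\Bigr)}+\frac{C}{\log\log n}.$$

If $\|g\|_k\le B$, then $\mathcal A(\lambda)\le\lambda B^2$, which gives Theorem 1(a). More generally, information in components with $\lambda_i\gg1/(n\log\log n)$ is not mistaken for noise, although learning these components may require $\lambda_i\gg1/n$. The proof is given in Appendix A.

### 3.3 Why the Gain Stops

The lower bound is proved in Appendix B. Its idea is to put the relevant information on a random direction $v$ in a Gaussian cloud. The correlation between labels and inputs would reveal something about $v$. We mask it by a second population with the opposite correlation, whose labels are explained by additional, rarely seen features.

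At a cost of order $Jn$ in squared norm, this reduces the visible correlation to $e^{-J}$. Once it is below a suitable power of $1/\log n$, a few outliers can match all the moments along $v$ which remain detectable, and they cost almost nothing. Hence $J$ of order $\log\log n$ is enough to hide the Bayes error.

## 4. Estimating the Bayes Error

We design a learner which would succeed if it had more data, and then extrapolate its performance from the data at hand. The learner works in $L$ rounds and is affine in the batch used in each round. By Lemma 1, its performance is therefore analytic in each batch size.

The performance can be measured to within $n^{-1/5}$. On average, extrapolating one batch size reduces the exponent of this precision by a constant factor. We can thus afford $L$ of order $\log\log n$, and acceleration turns $L$ rounds into a gain of a factor $L$.

Let $Q\ge5$ be a sufficiently large universal integer, fixed in Lemma 4. Put

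$$L=\Bigl\lfloor\frac{\log\log n}{3\log(2560Q)}\Bigr\rfloor,\qquad n_1=\lfloor n/5\rfloor,\qquad m=\lfloor n_1/L\rfloor,\qquad t_0=2/m .$$

We use five disjoint parts of the sample, each of size $n_1$.

### 4.1 A Learner Which Is Affine in Each Batch

*Whitening.* Let $\hat{\mathbf C}$ be the average of $\Phi\Phi^\top$ over the first part, and let $\tau=\ell^2/n$. We shrink the leading kernel PCA directions by passing to the features

$$x=\sqrt\tau\,(\hat{\mathbf C}+\tau)^{-1/2}\Phi(X).$$

Then $\|x\|\le1$. We write $\Sigma=Pxx^\top$.

*Preconditioning.* From the second part take $L$ disjoint batches of size $m$. Let $M_j=m(I+\sum_i x_ix_i^\top)^{-1}$, where the sum runs over batch $j$.

*The recursion.* Suppose that finite measures $\mu_1,\dots,\mu_L$ on the examples and sets of inputs $S_1\supseteq\dots\supseteq S_L$ are given. Let $b_j$ be the largest power of two dividing $j$. Put $\alpha_j=j/100$ and $A_j=\alpha_1+\dots+\alpha_j$. Starting from $w_0=z_0=d_0=0$ and $r_0=0$, compute

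$$
\begin{aligned}
y_j&=(A_{j-1}w_{j-1}+\alpha_jz_{j-1})/A_j, & r_j(X,Y)&=1_{S_j}(X)\,(\langle y_j,x\rangle-Y),\\
d_j&=d_{j-b_j}+\int(r_j-r_{j-b_j})\,x\,d\mu_j, &&\\
w_j&=y_j-\tfrac15M_jd_j, & z_j&=z_{j-1}-\alpha_jM_jd_j .
\end{aligned}\tag{1}
$$

This is an accelerated gradient method for least squares. Gradients are assembled from increments along a binary tree, so that only few rounds need large batches.

*Trimming.* The sets $S_j$ remove rare inputs of large influence. Let $S_1=\mathcal X$. Given $S_1,\dots,S_{j-1}$, run $j-1$ rounds with fresh independent copies of $P_{2Lt_0}$, and call the resulting vector $y_j$ the pilot $\tilde y_j$. Each copy draws on its own $\lfloor m/L\rfloor$ examples from the third part. With $\Lambda=n^{1/100}$, set

$$S_j=S_{j-1}\cap\{|\langle\tilde y_j,x\rangle|\le\Lambda\}.$$

We call the whitening, the $M_j$ and the $S_j$ the *environment*. Note that $S_j$ does not depend on $M_j,\dots,M_L$.

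*Performance.* Fix a smooth odd function $\chi$ with $|\chi|\le1$ which equals one on $[1/L,2]$ and vanishes outside $[-3,3]$, with $|\chi'|\le CL$ and $|\chi''|\le CL^2$. For $\mathbf t=(t_1,\dots,t_L)$, run (1) with independent $\mu_j\sim P_{t_j}$ and define

$$V=P\bigl[Y\chi(\langle w_L,x\rangle)\bigr],\qquad U(\mathbf t)=E(V\mid\text{environment}).$$

Then $(1-U(\mathbf t))/2$ is the error of a randomized classifier. We need its value at

$$t_j^*=t_0/Q_j,\qquad Q_j=Q\,b_j^8,$$

whereas our data only suffice to simulate $t_j\ge t_0$.

### 4.2 Extrapolating One Batch Size

**Lemma 2** *Let $q\ge5$, $t_*=t_0/q$, and $s_i=t_0(1+i/K)$ for $1\le i\le K$. There are explicit real weights $c_i$ with $\sum_i|c_i|\le e^{4K}$ such that every analytic function $u$ on $\operatorname{Re}t>0$ with $|u|\le1$ satisfies*

$$\Bigl|u(t_*)-\sum_ic_iu(s_i)\Bigr|\le e^{-K/q}.$$

**Proof** Let $\mathsf b(t)=\prod_i(t-s_i)/(t+s_i)$, which has modulus one on the imaginary axis. Integrate $2t_*u(t)/(\mathsf b(t)(t^2-t_*^2))$ along vertical lines approaching this axis. The sum of the residues in the right half-plane has modulus at most

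$$\frac1{2\pi}\int_{\mathbb R}\frac{2t_*}{y^2+t_*^2}\,dy=1 .$$

With $c_i=-2t_*\mathsf b(t_*)/(\mathsf b'(s_i)(s_i^2-t_*^2))$, the error is therefore at most

$$|\mathsf b(t_*)|\le\exp\Bigl(-2\sum_it_*/s_i\Bigr)\le e^{-K/q}.$$

Since $4t_*s_i\le s_i^2-t_*^2$, we have $|c_i|\le(4K)^{K-1}/((i-1)!\,(K-i)!)$. These bounds sum to $(8K)^{K-1}/(K-1)!\le e^{4K}$. ∎

### 4.3 The Estimate

Let $K_0=L$ and $K_j=10Q_jK_{j-1}$. Since $\prod_{j\le L}b_j\le2^L$, the choice of $L$ gives

$$K_L\le L(2560Q)^L\le\sqrt\ell. \tag{2}$$

**Algorithm 1** Estimating the Bayes error

1. Compute the environment from the first three parts of the sample.
2. For each $j$, take the nodes $s_{j,i}$ and weights $c_{j,i}$ of Lemma 2 with $K=K_j$ and $q=Q_j$.
3. Assign $m$ examples of the fourth part to each round $j$. Use them to generate a measure $\mu_{j,i}\sim P_{s_{j,i}}$ for every $i$, reusing the examples for different $i$.
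4. For every tuple $\mathbf i=(i_1,\dots,i_L)$, run (1) with the measures $\mu_{j,i_j}$. Let $\hat V_{\mathbf i}$ be the average of $Y\chi(\langle w_L,x\rangle)$ over the fifth part.
5. Put $\hat U=\sum_{\mathbf i}c_{1,i_1}\cdots c_{L,i_L}\hat V_{\mathbf i}$. Return $\hat R=(1-\hat U)/2$, truncated to $[0,1/2]$.

If a Poisson count exceeds the number of examples assigned to it, return zero. This has probability at most $1/n$, so in the analysis we may supply additional fictitious examples instead. All vectors lie in the span of the observed feature vectors, so the algorithm can be carried out on the kernel matrix. By (2), it runs the learner $n^{o(1)}$ times.

## 5. Discussion

### 5.1 Connections to Earlier Work

Without assumptions, no estimate of the Bayes error has a guaranteed rate of convergence (Antos et al., 1999). Our assumption is weaker than that of Braun et al. (2008), who require $g$ to lie in the range of the integral operator.

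The closest work is that of Kong and Valiant (2018) on estimating learnability from too few examples to learn. It builds on results for linear regression by Dicker (2014) and Verzelen and Gassiat (2018). For classification, Kong and Valiant assume Gaussian inputs and a logistic model. Under bounds on the covariance and the weight vector, they then save a power of the dimension. They suggest that strong results for classification need stringent distributional assumptions. Theorem 1 quantifies what is possible when the inputs are arbitrary and only the norm of $g$ is controlled.

Without any norm bound, there need not be a gain over learning. For example, testing whether labels are given by a halfspace takes as many random examples as learning the halfspace (Chen et al., 2026).

On finite alphabets, optimal estimates of distances, support sizes and numbers of unseen species behave as if the sample had size $n\log n$ (Valiant and Valiant, 2011; Orlitsky et al., 2016; Jiao et al., 2018; Wu and Yang, 2019). These results exclude consistency in our problem when $B^2$ is of order $n\log n$, while plugging in a learned function works for $B^2=o(n)$. To our knowledge, the range in between had not been settled.

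### 5.2 Origins of the Techniques

Adding noise and extrapolating back is the idea of simulation–extrapolation (Cook and Stefanski, 1994). Analytic continuation is used for a related purpose by Polyanskiy et al. (2017). The measure $P_t$ is the measure-valued form of the branching diffusion of Feller (1951).

Recursion (1) combines the acceleration of Nesterov (1983), its tolerance of multiplicative noise (Vaswani et al., 2019), and variance reduction (Johnson and Zhang, 2013) organized on a tree (Asi et al., 2021).

The lower bound uses moment matching (Lepski et al., 1999), in the form for Poisson mixtures used by Wu and Yang (2019). It also uses a hidden non-Gaussian direction, as do Diakonikolas et al. (2017).

Two steps are, as far as we know, new. One is the continuation of a multi-affine learner in each of its batch sizes. The other is the use of rare features to mask a hidden direction.

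### 5.3 Limitations

The constants make Algorithm 1 unsuitable for realistic sample sizes. The lower bound needs a dimension which grows with $n$, and particular kernels or input distributions can allow much larger gains. We do not determine the minimax rate for $B^2<n$.

## 6. Conclusion

For bounded kernels which represent the relevant information with norm at most $B$, noise and complexity can be separated even where learning is impossible. Uniformly over kernels and input distributions, this works precisely up to the scale $B^2\asymp n\log\log n$. Beyond that scale, a diagnosis that the labels are noisy must rest on further assumptions about the data.

## Appendix A. Proof of Theorem 2

We show that the learner is accurate at $\mathbf t^*$ and that its performance can be measured at the nodes. We then combine the two facts. The results quoted from the literature are stated in Appendix C.

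### A.1 Preliminaries

**Lemma 3** *With probability at least $1-1/n$, we have $\|\Sigma\|\le2\ell^2/n$. Conditionally on the whitening, $\bar M=EM_j$ satisfies*

$$\bar M^{-1}\preceq\Sigma+1/m,\qquad E\bigl[M_j(\Sigma+1/m)M_j\bigr]\preceq5\bar M. \tag{3}$$

**Proof** Let $\mathbf C=P\Phi\Phi^\top$. Apply Bernstein's inequality to $(\mathbf C+\tau)^{-1/2}(\mathbf C-\hat{\mathbf C})(\mathbf C+\tau)^{-1/2}$, with $b=v=1/(n_1\tau)$ and trace at most $v/\tau$. The norm of this operator exceeds $1/2$ with probability at most $Cne^{-c\ell^2}$. Otherwise $\mathbf C+\tau\preceq2(\hat{\mathbf C}+\tau)$, which gives $\Sigma\preceq2\tau$.

The first inequality in (3) follows from operator convexity of the inverse. For the second, put $G=M_j/m$ and $G_+=(G^{-1}+xx^\top)^{-1}$ for a fresh $x$. Then $Gx=(1+x^\top Gx)G_+x$, and the scalar factor is at most two. By exchangeability of the $m+1$ points,

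$$E[G\Sigma G]\preceq4E[G_+xx^\top G_+]\preceq\frac4{m+1}EG_+\preceq\frac4mEG .$$

Together with $G^2\preceq G$, this proves the claim. ∎

In the next two subsections we condition on a whitening with $\|\Sigma\|\le2\ell^2/n$.

### A.2 Accuracy of the Learner

**Lemma 4** *If $Q$ is a sufficiently large universal constant, the run with parameters $\mathbf t^*$ satisfies, for every $\beta$,*

$$E\,P\bigl[1_{S_L}(\langle w_L,x\rangle-g)^2\bigr]\le P(\langle\beta,x\rangle-g)^2+\frac{P\langle\beta,x\rangle^2+\|\beta\|^2/m+2}{A_L}+E\,P(S_L^c).$$

**Proof** Let $F_j(w)=\frac12P[1_{S_j}(\langle w,x\rangle-Y)^2]$, so that $F_1\ge F_2\ge\cdots$. Write $\|u\|_*^2=\langle u,\bar Mu\rangle$ and $\|u\|_\circ^2=\langle u,\bar M^{-1}u\rangle$. Put

$$\rho_i=r_i-r_{i-b_i},\qquad \xi_i=\int\rho_i\,x\,d(\mu_i-P).$$

Since $\nabla F_j(y_j)=P[r_jx]$, telescoping along the binary expansion of $j$ shows that the gradient error is

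$$e_j:=d_j-\nabla F_j(y_j)=\sum_{i:\ i\le j<i+b_i}\xi_i .$$

*One round.* The operator $M_j$ is independent of $(S_j,y_j,d_j,z_{j-1})$. Expanding the squares and using (3), we obtain

$$
\begin{aligned}
EF_j(w_j)&\le EF_j(y_j)-\tfrac1{10}E\|d_j\|_*^2+\tfrac15E\langle e_j,\bar Md_j\rangle,\\
\tfrac12E\|z_j-\beta\|_\circ^2&\le\tfrac12E\|z_{j-1}-\beta\|_\circ^2-\alpha_jE\langle d_j,z_{j-1}-\beta\rangle+\tfrac52\alpha_j^2E\|d_j\|_*^2 .
\end{aligned}
$$

For $j\ge2$, let $r'_{j-1}=1_{S_{j-1}}(\langle w_{j-1},x\rangle-Y)$. Because the sets are nested,

$$P(r_j-r'_{j-1})^2=P\bigl[1_{S_j}\langle y_j-w_{j-1},x\rangle^2\bigr]+2F_{j-1}(w_{j-1})-2F_j(w_{j-1}).$$

Expand the quadratic $F_j$ around $y_j$, exactly at $w_{j-1}$ and by convexity at $\beta$. With the last identity, this gives

$$A_jF_j(y_j)\le A_{j-1}\Bigl[F_{j-1}(w_{j-1})-\tfrac12P(r_j-r'_{j-1})^2\Bigr]+\alpha_jF_1(\beta)+\alpha_j\langle\nabla F_j(y_j),z_{j-1}-\beta\rangle .$$

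The bracket is absent for $j=1$, since $A_0=0$.

Combine these three inequalities, use $\frac52\alpha_j^2\le A_j/20$, and sum over $j$. The result is

$$A_L\bigl(EF_L(w_L)-F_1(\beta)\bigr)+\mathcal D\le\tfrac12\|\beta\|_\circ^2+\mathcal E, \tag{4}$$

where

$$
\begin{aligned}
\mathcal D&=\sum_j\Bigl[\frac{A_j}{20}E\|d_j\|_*^2+\frac{A_{j-1}}2E\,P(r_j-r'_{j-1})^2\Bigr],\\
\mathcal E&=\sum_jE\Bigl\langle e_j,\ \frac{A_j}5\bar Md_j-\alpha_j(z_{j-1}-\beta)\Bigr\rangle .
\end{aligned}
$$

All these expectations are finite, because the total mass of $P_t$ has moments of all orders.

*Absorbing the gradient errors.* Define the sequences

$$p_j=j\,(E\|d_j\|_*^2)^{1/2},\qquad a_j=j\,(E\,P(r_j-r_{j-1})^2)^{1/2}.$$

Their Euclidean norms satisfy $\|p\|^2\le C\mathcal D$ and $\|a\|^2\le1+C\mathcal D$. For the second bound, use $a_1=1$ and $E\,P(r'_{j-1}-r_{j-1})^2\le\frac15E\|d_{j-1}\|_*^2$, which follows from (3).

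Fix $i$ and write $b=b_i$. We have

$$E\|\xi_i\|_*^2\le2mt_i^*\,E\,P\rho_i^2=4Q^{-1}b^{-8}E\,P\rho_i^2 .$$

Now $\rho_i$ is the sum of the increments $r_j-r_{j-1}$ over $i-b<j\le i$, and $i/j\le b$ in this range. Hence

$$i\,(E\|\xi_i\|_*^2)^{1/2}\le2Q^{-1/2}b^{-5/2}\|a\|_{(i-b,i]}, \tag{5}$$

where the subscript restricts the sequence to an interval of indices.

The vector $\xi_i$ enters $\mathcal E$ only for $i\le j<i+b\le2i$. It is centered given the environment and the earlier rounds. In its scalar product with $z_{j-1}-\beta$, we may therefore replace the latter by

$$z_{j-1}-z_{i-1}=-\sum_{i\le h<j}\alpha_hM_hd_h .$$

By (3), the root mean square $\circ$-norm of this vector is at most $C\sum_{i\le h<j}p_h$. By the Cauchy–Schwarz inequality and (5), the contribution of $\xi_i$ to $\mathcal E$ is at most

$$C\,i\,(E\|\xi_i\|_*^2)^{1/2}\,b^{3/2}\|p\|_{[i,i+b)}\le CQ^{-1/2}b^{-1}\|a\|_{(i-b,i]}\|p\|_{[i,i+b)} .$$

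For fixed $b$, the intervals belonging to different $i$ are disjoint. Summing over these $i$, and then over the powers of two $b$, gives

$$\mathcal E\le CQ^{-1/2}\|a\|\|p\|\le1+\mathcal D$$

if $Q$ is large enough.

Thus (4) yields $2EF_L(w_L)\le2F_1(\beta)+(\|\beta\|_\circ^2+2)/A_L$. Subtract $E\,P[1_{S_L}(Y-g)^2]$ from both sides. The claim follows from $E((Y-g)^2|X)\le1$ and (3). ∎

### A.3 Measuring the Performance

The quantity $U$ is an expectation over the training batches, but we have only one batch per round. The next lemma shows that this suffices.

**Lemma 5** *We have $E\,P(S_L^c)\le n^{-1/100}$. Moreover, $E(V-U(\mathbf t))^2\le n^{-0.45}$ for every $\mathbf t\in[1/n,\ell/n]^L$.*

This range of $\math t$ includes the parameters of the pilots and all nodes.

**Proof** The proof has three steps. Factors of the form $\ell^{CL^2}$ are $n^{o(1)}$.

*Propagation.* Let $\Sigma(\mu)=\int xx^\top d\mu$. Each $y_j$, and also $w_L$, is a combination of the preceding vectors $M_id_i$ with fixed coefficients of size at most $L$. Suppose that $d_i$ is shifted by $u$ and the later rounds are recomputed. Then each later $y_j$, and $w_L$, is shifted by a vector $\Gamma u$. The linear map $\Gamma$ depends only on the environment and on $\mu_{i+1},\dots,\mu_L$, and

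$$\|\Gamma\|\le L^2m\prod_{j>i}\bigl(1+2L^2m\|\Sigma(\mu_j)\|\bigr).$$

If $\mu_j=P$, the corresponding factor is at most $\ell^6$. If $\mu_j\sim P_t$, its fourth moment is at most $\ell^{24}$. Indeed, except with probability $e^{-c\ell^2}$, we have $\mathsf N\le2n$, all weights $\mathsf E_h$ are at most $\ell^2$, and $\|\sum_{h\le2n}x_hx_h^\top\|\le5\ell^2$ by Bernstein's inequality. Then $m\|\Sigma(P_t)\|\le\ell^5$. On the exceptional event, bound $\|\Sigma(P_t)\|$ by the total mass of $P_t$, whose eighth moment is bounded. In both cases, therefore,

$$E(\|\Gamma\|^4\mid\text{environment})\le n^4\ell^{CL}. \tag{6}$$

*Moments of the residuals.* Let $\bar y_j$ come from the run with all $\mu_i=P$. It arises from the zero solution by shifting each $d_i$ by a label term of norm at most $\|\Sigma\|^{1/2}$. Hence $P\langle\bar y_j,x\rangle^2\le\ell^{CL}$. The actual run arises from this one by the shifts $\xi_i$, so that

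$$y_j-\bar y_j=\sum_{i<j}\Gamma_{ji}\xi_i,$$

where the $\Gamma_{ji}$ are determined by the environment and obey (6).

The centered integral $\int\varphi\,d(P_t-P)$ has second moment $2tP\varphi^2$ and fourth moment $24t^3P\varphi^4+12t^2(P\varphi^2)^2$. Apply this conditionally to $\varphi=\rho_i\langle x',\Gamma x\rangle$, with $\Gamma=\Gamma_{ji}$, and average over an independent feature vector $x'$. We have $|\langle x',\Gamma x\rangle|\le\|\Gamma\|$, and the mean square of this scalar product in either argument is at most $\|\Gamma\|^2\|\Sigma\|$. Moreover,

$$(P\varphi^2)^2\le P\bigl[\langle x',\Gamma x\rangle^2\bigr]\,P\bigl[\rho_i^4\langle x',\Gamma x\rangle^2\bigr].$$

The averaged second and fourth moments are thus at most

$$2t\|\Sigma\|\|\Gamma\|^2P\rho_i^2\qquad\text{and}\qquad(24t^3\|\Sigma\|+12t^2\|\Sigma\|^2)\|\Gamma\|^4P\rho_i^4 .$$

Consequently, for $q\in\{2,4\}$,

$$E\,P\langle y_j-\bar y_j,x\rangle^q\le\ell^{CL}\max_{i<j}\sup_{\mathbf t}E\,Pr_i^q . \tag{7}$$

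The same bound holds for the pilot $\tilde y_j$. Given $S_1,\dots,S_{j-1}$ and the preconditioners, it is distributed like $y_j$ in a run with parameters $2Lt_0$.

For $q=2$, induction on $j$ gives $E\,P\langle\tilde y_j,x\rangle^2\le\ell^{CL^2}$. Markov's inequality yields $E\,P(S_L^c)\le n^{o(1)}\Lambda^{-2}$, which is the first claim.

For $q=4$, the definition of $S_j$ gives

$$|r_j|\le1+\Lambda+|\langle\tilde y_j-\bar y_j,x\rangle|+|\langle y_j-\bar y_j,x\rangle| .$$

By (7) and induction, $E\,Pr_j^4\le\ell^{CL^2}\Lambda^4$. Hence $E\,P\rho_j^4\le n^{o(1)}\Lambda^4$.

*The variance.* We apply the Poincaré inequality for Poisson processes, conditionally on the environment. Adding an independent atom $t_j\mathsf E\delta_Z$ to $\mu_j$ shifts $w_L$ by

$$u=t_j\mathsf E\,\rho_j(Z)\,\Gamma x_Z ,$$

where $x_Z$ is the feature vector of $Z$. Given the environment, $\Gamma$ is independent of $(\rho_j,Z,\mathsf E)$. By Taylor's formula, $V$ changes by at most

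$$|\langle h,u\rangle|+CL^2\|\Sigma\|\|u\|^2,\qquad h=P\bigl[Y\chi'(\langle w_L,x\rangle)\,x\bigr].$$

The vector $h$ does not depend on the new atom, and $\|h\|\le CL\|\Sigma\|^{1/2}$. By (6),

$$E\langle\Gamma^\top h,x_Z\rangle^4\le\|\Sigma\|\,E\|\Gamma^\top h\|^4\le n^{1+o(1)} .$$

The Cauchy–Schwarz inequality now gives $E\langle h,u\rangle^2\le n^{-3/2+o(1)}\Lambda^2$. Also, $E\|u\|^4\le n^{o(1)}\Lambda^4$. The Poisson process of round $j$ has total intensity $1/t_j\le n$. Therefore

$$E(V-U(\mathbf t))^2\le n^{1+o(1)}\bigl(n^{-3/2}\Lambda^2+n^{-2}\Lambda^4\bigr)\le n^{-0.45}.\qquad∎$$

### A.4 Completing the Proof

Fix the environment. If the input and all measures but $\mu_j$ are fixed, then $\langle w_L,x\rangle$ is a constant plus $\int\varphi\,d\mu_j$ for some bounded $\varphi$. The Fourier transform of $\chi$ has $L^1$-norm at most $CL^2$. By Fourier inversion and Lemma 1, $U$ extends analytically in $t_j$ to $\operatorname{Re}t_j>0$ with modulus at most $CL^2$, whenever the other arguments are positive reals.

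Let $\mathcal I_j$ apply the weights $c_{j,i}$ in the $j$th argument, and let $\mathcal J_j$ evaluate that argument at $t_j^*$. Then

$$\mathcal I_1\cdots\mathcal I_L-\mathcal J_1\cdots\mathcal J_L=\sum_j\mathcal I_1\cdots\mathcal I_{j-1}(\mathcal I_j-\mathcal J_j)\mathcal J_{j+1}\cdots\mathcal J_L .$$

By Lemma 2,

$$|\mathcal I_1\cdots\mathcal I_LU-U(\mathbf t^*)|\le CL^2\sum_j\exp\bigl(8K_{j-1}-K_j/Q_j\bigr)\le CL^3e^{-2L}.$$

By Lemma 5 and the independence of the fifth part, each $\hat V_{\mathbf i}$ estimates $U$ at its node with mean absolute error at most $n^{-1/5}$. By (2), the absolute values of the product weights sum to at most $e^{8K_L}=n^{o(1)}$. Hence

$$E|\hat U-U(\mathbf t^*)|\le C/L. \tag{8}$$

Since $|\chi|\le1$, we always have $U(\mathbf t^*)\le P|g|$. With (8), this proves the first inequality of Theorem 2. The exceptional event of Lemma 3 contributes at most $1/n$.

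For the second inequality, note that for every real $f$ and every $|g|\le1$,

$$|g|-g\chi(f)\le2|f-g|+2/L .$$

Indeed, the left side vanishes if $|f-g|\le|g|-1/L$, and it never exceeds $2|g|$. Using this on $S_L$, we get

$$P|g|-EU(\mathbf t^*)\le2\Bigl(E\,P\bigl[1_{S_L}(\langle w_L,x\rangle-g)^2\bigr]\Bigr)^{1/2}+2/L+2E\,P(S_L^c). \tag{9}$$

Let $\beta_0$ attain $\mathcal A(\lambda)$ for $\lambda=1/(n\log\log n)$. Since $\mathcal A\le1$, we have $P\langle\beta_0,\Phi\rangle^2\le4$. The vector $\beta=\tau^{-1/2}(\hat{\mathbf C}+\tau)^{1/2}\beta_0$ represents the same function in the whitened features. Averaged over the whitening, $\|\beta\|^2$ is at most $\|\beta_0\|^2+4n/\ell^2$.

We have $A_L\ge cL^2$ and $mA_L\ge cnL$. By Lemmas 4 and 5, the expectation under the root in (9) is thus at most $C\mathcal A(\lambda)+C/L^2$ on average over the whitening. Together with (8), this completes the proof. ∎

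## Appendix B. Proof of Theorem 1(b)

The notation of this appendix is independent of Appendix A. For a signed measure $\sigma$, we write $\sigma^\pm$ for its positive and negative parts and $\|\sigma\|$ for its total variation. Let $\mathrm{poi}(\nu,i)=e^{-\nu}\nu^i/i!$, and put

$$D=\lceil3\log n\rceil,\qquad H=D^4,\qquad J=\lceil3\log H\rceil,\qquad d=10Jn .$$

Note that $J$ is of order $\log\log n$.

### B.1 Two Signed Measures

**Lemma 6** *For every integer $K\ge1$ there is a signed measure $\sigma_K$ on $[1/(80K),K/20]$ with $1\le\|\sigma_K\|\le2$ and*

$$\sum_{i\ge0}\Bigl|\int\mathrm{poi}(\nu,i)\,d(\delta_0-\sigma_K)(\nu)\Bigr|\le e^{-K}.$$

**Proof** Let $f$ be a polynomial of degree at most $K$. By Markov's inequality for polynomials, $f$ varies on $[0,1/(80K)]$ by at most half the maximum of $|f|$ on $[0,K/20]$. Hence $|f(0)|$ is at most twice the maximum of $|f|$ on $[1/(80K),K/20]$.

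The Hahn–Banach and Riesz theorems give a measure $\sigma_K$ on this interval with $\|\sigma_K\|\le2$ and $\int f\,d\sigma_K=f(0)$ for all such $f$. Taking $f=1$ shows that $\|\sigma_K\|\ge1$. Now expand $e^{-\nu}$. All powers of $\nu$ up to $K$ cancel, so the sum is at most $2\sum_{r>K}(K/10)^r/r!\le e^{-K}$. ∎

Let $G_0$ and $G_1$ be the laws of $(\mathrm{Bin}(18,\frac12)-9)/9$, conditioned on the binomial variable being even and odd, respectively. Both are symmetric. Their difference is a multiple of a finite difference of order $18$. They therefore share all moments up to order $17$, including the second moment $s=1/18$. On the other hand,

$$\int|a|\,d(G_0-G_1)=\frac{2\binom{16}8}{9\cdot2^{17}}>0. \tag{10}$$

**Lemma 7** *For $y=\pm1$ there is a signed measure $\kappa_y$ on $[-H,H]$ with $\|\kappa_y\|\le H^{-8}$ such that*

$$\Delta_y(da)=\frac{1+ya}2(G_1-G_0)(da)-\kappa_y(da)$$

*integrates every polynomial of degree at most $D$ to zero.*

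**Proof** The first term has total variation one, lives on $[-1,1]$, and annihilates polynomials of degree at most $15$. If $f$ has degree at most $D$ and $|f|\le1$ on $[-H,H]$, Markov's inequality gives $|f^{(16)}|\le(D^2/H)^{16}=H^{-8}$. By Taylor's formula, the integral of $f$ against the first term is at most $H^{-8}$ in absolute value. Apply the Hahn–Banach and Riesz theorems again. ∎

### B.2 Two Random Learning Problems

A *type* is a triple $(a,g,\nu)$. It specifies a position along a hidden direction, a label mean, and an expected number of repetitions. For $u\in\{0,1\}$, let $\Pi_u$ be the sum of three measures on types.

1. **Signal.** Here $\nu=0$ and $g=a$, with $a\sim G_u$.
2. **Mask.** Here $a$ is uniform on $\{\pm1\}$. We take $g=a$ with $\nu$ distributed according to $s\sigma_J^-$, and $g=-a$ with $\nu$ distributed according to $s\sigma_J^+$.
3. **Outliers.** For each $y=\pm1$ we take $g=y$. The pair $(a,\nu)$ is distributed according to $(\kappa_y\otimes\sigma_D)^+$ if $u=0$, and according to $(\kappa_y\otimes\sigma_D)^-$ if $u=1$.

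Draw $v$ uniformly from the unit sphere of $\mathbb R^d$. Independently, draw *symbols* from a Poisson process on the types with $\nu>0$, with intensity $n\nu^{-1}d\Pi_u$. Give the symbols distinct random names in $\{1,\dots,n^3\}$. With probability $1-o(1)$, at most half of the names are used.

Examples are generated as follows. A symbol of type $(a,g,\nu)$ emits a Poisson number of examples with mean $\nu$, all carrying its name. The signal emits a Poisson number of examples with mean $n$. Each of these has its own type, and a name drawn uniformly from those not given to symbols. An example of type $(a,g,\nu)$ has a label with mean $g$ and a vector

$$\xi=av+\xi_\perp,$$

where $\xi_\perp$ is standard Gaussian on $v^\perp$. Labels and vectors are generated independently given the types and $v$.

Given $v$ and the symbols, the examples in random order form an i.i.d. sample of Poisson size from a mixture distribution $P$. We condition $\xi_\perp$ on $\|\xi_\perp\|^2\le2d$. This changes the law of the sample by $o(1)$ in total variation, and we ignore it in Section B.3. An example with name $i$ has the input

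$$X=\bigl(\xi/(2\sqrt d),\ e_i/2,\ \ast\bigr),$$

where $e_i$ is the $i$th unit vector in $\mathbb R^{n^3}$ and the last coordinate makes $\|X\|=1$. The dimension is at most $n^4$.

*The norm.* Let $\beta=2(\sqrt d\,v,(\beta_i)_i,0)$. Here $\beta_i=g-a$ if $i$ is the name of a symbol of type $(a,g,\nu)$, and $\beta_i=0$ otherwise. Then $E(Y|X)=\langle\beta,X\rangle$ holds exactly. By Lemmas 6 and 7,

$$E\sum_i\beta_i^2=n\int_{\nu>0}\frac{(g-a)^2}\nu\,d\Pi_u\le Cn(J+DH^{-6})\le CJn .$$

Thus $\|\beta\|^2\le Cn\log\log n$ with probability at least $0.99$.

*The Bayes error.* All symbols have $|g|=1$. If $T$ is the sum of $n$ and the values $\nu$ of all symbols, then

$$R^*=\frac n{2T}\int(1-|a|)\,dG_u .$$

By Chebyshev's inequality, $T/n=1+s\|\sigma_J\|+o(1)$ in probability, for both values of $u$. By (10), the two Bayes errors concentrate around numbers which differ by at least a positive universal constant. Since $s\|\sigma_J\|\ge1/18$, the sample has at least $n$ elements with probability $1-o(1)$.

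### B.3 The Two Samples Are Indistinguishable

A *cluster* is a single signal example or the nonempty set of examples emitted by one symbol, recorded without its name. With probability $1-o(1)$, distinct clusters have distinct names. Up to this error, the sample is obtained from the clusters by a random naming and ordering which does not depend on $u$.

Given $v$, the clusters form a Poisson process. Clusters of size $m$ have the type intensity

$$\frac nm\,\mathrm{poi}(\nu,m-1)\,d\Pi_u. \tag{11}$$

**Lemma 8** *The laws of the cluster process for $u=0$ and $u=1$, averaged over $v$, have total variation distance $O(n^{-1/2})$.*

**Proof** Replace each $\xi$ by $\rho\xi+\sqrt{1-\rho^2}\,\xi'$, with independent standard Gaussian $\xi'$ and $0<\rho<1$. We prove the bound uniformly in $\rho$. This suffices, since total variation is lower semicontinuous under weak convergence.

Given $a$ and $v$, the new vector has density $\mathsf M_\rho(a,\langle v,\xi\rangle)$ with respect to the standard Gaussian measure $\gamma$. Here $\mathsf M$ is Mehler's kernel,

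$$\mathsf M_r(a,b)=\sum_jr^jh_j(a)h_j(b)=\frac1{\sqrt{1-r^2}}\exp\frac{2rab-r^2(a^2+b^2)}{2(1-r^2)},$$

and the $h_j$ are the orthonormal Hermite polynomials. For unit vectors $v,v'$ with $q=\langle v,v'\rangle$, and for real $|r|<1$,

$$\int\mathsf M_\rho(a,\langle v,\xi\rangle)\,\mathsf M_\rho(a',\langle v',\xi\rangle)\,d\gamma=\mathsf M_{\rho^2q}(a,a'),\qquad \mathsf M_r(a,b)\le\frac{e^{|r|(a^2+b^2)/2}}{\sqrt{1-r^2}}. \tag{12}$$

*Step 1: interpolation.* Put $\Pi_u=(1-u)\Pi_0+u\Pi_1$ for $0\le u\le1$. By (11) and Lemma 6, the difference of the two cluster intensities has two parts. One has total variation at most $ne^{-D}$. The other consists of single examples, with signed density $nf_v$, where

$$f_v(y,\xi)=\int\mathsf M_\rho(a,\langle v,\xi\rangle)\,\Delta_y(da).$$

Densities and their norms refer to the product of counting measure and $\gamma$. The function $f_v$ has integral zero, and $\|f_v\|_1\le4$.

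Apply the perturbation formula for Poisson processes conditionally on $v$, and then average over $v$. The total variation distance is at most

$$ne^{-D}+n\sup_uE\bigl\|E(f_v\mid\text{data})\bigr\|_1, \tag{13}$$

where the data are the clusters generated from $\Pi_u$. Conditioning on more information only increases (13). We therefore also reveal which clusters are outliers.

*Step 2: the mask.* The *skeleton* of the data lists the size, the labels and the outlier status of each cluster. It is independent of $v$. Given the skeleton, the positions $a$ of the clusters are independent. Let $\bar a$ denote their conditional means.

In a cluster which is not an outlier, all labels have a common value $y$. Let $\iota(m,y)$ be the intensity of such clusters of size $m$. The definitions of signal and mask, together with (11), give

$$\iota(m,y)\,\bar a(m,y)=\frac nm\,\frac{ys}2\int\mathrm{poi}(\nu,m-1)\,d(\delta_0-\sigma_J). \tag{14}$$

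Let $N$ be the total number of examples. Writing $\sum'$ for sums over the clusters which are not outliers, define

$$N_2=\sum\nolimits'm^2,\qquad W=2\sum\nolimits'm\bar a^2+H^2\sum_{\text{outliers}}m .$$

We have $EN\le1.2n$ and $EN_2\le Jn/2$. By (14), the bound $|\bar a|\le1$, and Lemmas 6 and 7,

$$EW\le2ne^{-J}+4nH^{-6}\le q_0n/2,\qquad q_0:=H^{-2}/10 .$$

Call the skeleton *good* if $N\le2n$, $N_2\le Jn$ and $W\le q_0n$. These three quantities are compound Poisson sums whose second and fourth cumulants are at most $n\ell^C$. By the fourth moment inequality, the skeleton is good except with probability $O(n^{-3/2})$.

*Step 3: overlaps.* Given the skeleton and $v$, let $\mathcal L_v$ be the density of all the vectors $\xi$ with respect to the standard Gaussian measure. By (12), $\langle\mathcal L_v,\mathcal L_{v'}\rangle$ is a product over clusters of the factors $E\,\mathsf M_r(a,a')^m$. Here $r=\rho^2q$, and $a,a'$ are independent draws of the position of the cluster, given the skeleton.

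For an outlier, the factor is at most $(1-q^2)^{-m/2}e^{m|q|H^2}$. For any other cluster it is at most

$$(1-q^2)^{-m/2}\exp(2m|q|\bar a^2+2m^2q^2).$$

If $|r|\le1/2$, this follows by bounding the exponent in Mehler's formula by $raa'/(1-r^2)$ and applying Hoeffding's lemma to $aa'\in[-1,1]$, whose mean is $\bar a^2$. If $|r|>1/2$, it follows from (12). For a good skeleton and $|q|>q_0$, we conclude that

$$\langle\mathcal L_v,\mathcal L_{v'}\rangle\le(1-q^2)^{-n}\exp\bigl((2J+1)nq^2\bigr). \tag{15}$$

Next, $\langle f_v,f_{v'}\rangle=\Theta(\rho^2q)$, where

$$\Theta(r)=\sum_y\iint\mathsf M_r(a,a')\,\Delta_y(da)\,\Delta_y(da').$$

The function $\Theta$ is analytic in the unit disk. By Lemma 7, it vanishes to order greater than $D$ at the origin. On the complex circle $|r|=H^{-2}/2$ we have $|\mathsf M_r(a,a')|\le2$ for $|a|,|a'|\le H$, and hence $|\Theta|\le16$. Schwarz's lemma and (12) give

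$$|\Theta(\rho^2q)|\le\begin{cases}16\cdot5^{-D},&|q|\le q_0,\\ 8e^{H^2}(1-q^2)^{-1/2},&|q|>q_0 .\end{cases} \tag{16}$$

*Step 4: the posterior.* Let $\bar{\mathcal L}$ be the average of $\mathcal L_v$ over $v$. It is the density of the vectors given the skeleton, so $\bar{\mathcal L}\le e^{-\sqrt n}$ has probability at most $e^{-\sqrt n}$. Let $\Omega$ be the event that the skeleton is good and $\bar{\mathcal L}>e^{-\sqrt n}$.

Draw $v,v'$ independently from the posterior. Given the skeleton, their joint density with the vectors is $\mathcal L_v\mathcal L_{v'}/\bar{\mathcal L}$, relative to two uniform directions and the Gaussian measure. For uniform directions, $q$ has density at most $\sqrt d\,(1-q^2)^{(d-3)/2}$. Using (15), (16) and $d=10Jn$, we obtain

$$
\begin{aligned}
E\bigl[1_\Omega\|E(f_v\mid\text{data})\|_2^2\bigr]&=E\bigl[1_\Omega\Theta(\rho^2q)\bigr]\\
&\le16\cdot5^{-D}+8\sqrt d\,e^{\sqrt n+H^2}\int_{q_0<|q|<1}(1-q^2)^{4Jn}e^{(2J+1)nq^2}\,dq\\
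&\le16\cdot5^{-D}+16\sqrt d\,e^{\sqrt n+H^2-nq_0^2}=O(n^{-4}).
\end{aligned}
$$

On $\Omega$ use $\|\cdot\|_1\le\sqrt2\,\|\cdot\|_2$, and outside $\Omega$ use $\|f_v\|_1\le4$. The expectation in (13) is then $O(n^{-3/2})$, which proves the lemma. ∎

### B.4 Completing the Proof

On the unit sphere, the Gaussian kernel equals $e^{-1/w}\sum_j\langle X,X'\rangle^j/(w^jj!)$. The linear function $\langle\beta,X\rangle$ therefore has squared norm at most $we^{1/w}\|\beta\|^2$. By Section B.2, each of the two random problems satisfies $\|g\|_k\le B_0$ with probability at least $0.99-o(1)$, where

$$B_0^2=Cwe^{1/w}\,n\log\log n .$$

For the linear kernel, the factor $we^{1/w}$ is not needed.

Let $\theta=\min\{1,B/B_0\}$, and flip every label independently with probability $(1-\theta)/2$. This multiplies $g$ by $\theta$, so that $\|g\|_k\le B$ with the same probability. The two Bayes errors now concentrate around numbers at distance at least $c\theta$. By Lemma 8, the laws of the first $n$ examples in the two problems still have total variation distance $o(1)$.

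Suppose that an estimate has expected error at most $\varepsilon$ whenever $\|g\|_k\le B$. Guess $u$ by choosing the nearer of the two numbers. By Markov's inequality, the two error probabilities sum to at most $0.02+C\varepsilon/\theta+o(1)$. By the bound on the total variation distance, they sum to at least $1-o(1)$. Hence $\varepsilon\ge c\theta$. ∎

## Appendix C. Results Quoted in the Proofs

**Bernstein's inequality** (Tropp, 2015, Theorem 7.7.1; see Minsker, 2017, for Hilbert spaces). Let $W_i$ be independent centered self-adjoint Hilbert–Schmidt operators with $\|W_i\|\le b$ and $\sum_iEW_i^2\preceq\mathbf V$, where $\|\mathbf V\|\le v$. For $u\ge\sqrt v+b/3$,

$$\Pr\Bigl(\bigl\|\sum_iW_i\bigr\|>u\Bigr)\le C\Bigl(1+\frac{\operatorname{tr}\mathbf V}v\Bigr)\exp\Bigl(-\frac{u^2}{2(v+bu/3)}\Bigr).$$

This form follows from the cited one by adjoining a coordinate on which $\mathbf V$ equals $v$.

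**Poisson processes** (Last and Penrose, 2017, Chapters 18 and 19). Let $\eta$ be a Poisson process with finite intensity $\lambda$, let $F$ be bounded, and write $D_zF=F(\eta+\delta_z)-F(\eta)$. The Poincaré inequality states that

$$\operatorname{Var}F(\eta)\le E\int(D_zF)^2\,\lambda(dz).$$

If $\lambda=(1-u)\lambda_0+u\lambda_1$ with finite measures $\lambda_0,\lambda_1$, the perturbation formula states that

$$\frac d{du}EF(\eta)=E\int D_zF\,(\lambda_1-\lambda_0)(dz).$$

**Markov's inequality for polynomials.** If $f$ has degree at most $K$, then $\max|f'|\le(2K^2/h)\max|f|$ on any interval of length $h$.
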